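# A Short Proof of the Spectral Bounds for Online PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In online PCA the columns $x_t\in\mathbb R^d$ of a matrix $X$ arrive one at a time, and each must be mapped at once to a short vector $y_t\in\mathbb R^\ell$. Karnin and Liberty (2015) showed that a threshold rule achieves squared spectral error close to $\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with $\ell=O(k/\varepsilon)$. Their proof estimates the covariance of the residual entry by entry. We replace these estimates by one telescoping identity and the triangle inequality. For the same algorithm, the shorter proof gives a smaller bound on $\ell$, a smaller memory bound, and a weaker assumption on the input. The identity also yields the guarantees of their adaptive algorithm.

**Keywords:** Online PCA, Spectral Norm, Deflation, Covariance Sketching, Frequent Directions

## 1. Introduction

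Principal Component Analysis (PCA) replaces high dimensional data by low dimensional data from which the original can be nearly recovered by a linear map. For an input $X\in\mathbb R^{d\times n}$ and an output $Y\in\mathbb R^{\ell\times n}$, the best such map is $XY^+$, where $Y^+$ is the pseudo-inverse. The quality of $Y$ is therefore measured by

$$\|X-(XY^+)Y\|_F^2\qquad\text{or}\qquad\|X-(XY^+)Y\|^2,$$

in the Frobenius and spectral norms respectively. Offline, projecting on the leading left singular vectors of $X$ minimizes both. Online, the column $y_t$ of $Y$ must be fixed before $x_{t+1}$ is seen, when those singular vectors are still unknown.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $X\neq0$, continued by zeros. The numeric rank of $X$ is $r=\|X\|_F^2/\sigma_1^2$, and its largest column norm is $\mu=\max_t\|x_t\|\le\sigma_1$. The first $t$ columns of $X$ form $X_{1:t}$, and $\preceq$ is the positive semidefinite order.

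### 1.1. Online PCA with Frobenius and Spectral Norm Bounds

Most results in this model concern the Frobenius norm. Boutsidis et al. (2015) gave a deterministic algorithm with additive error. Bhaskara et al. (2019) obtained multiplicative guarantees, and Braverman et al. (2020) combined these with online row selection. The regret problem of Warmuth and Kuzmin (2008), recently revisited by Buzaglo et al. (2026), shares the name but not the goal. There a projection is chosen before each input, and no single reconstruction map is required.

The spectral norm was treated by Karnin and Liberty (2015), and we know of no simpler proof of their result than the original one. Their main theorem (Theorem 7) concerns Algorithm 1 below with threshold $\Delta=\sigma_{k+1}^2+\varepsilon\sigma_1^2$, and it assumes $\mathrm{poly}(k,1/\varepsilon)\,\mu^2=o(\sigma_1^2)$. It states that, with a suitable sketch, $\ell\le 2k/\varepsilon$ and an isometric reconstruction has squared error at most

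- $\Delta+o(\sigma_1^2)$, using $O(d^2)$ memory, or
- $\Delta+\varepsilon\sigma_1^2+o(\sigma_1^2)$, using $O(dk/\varepsilon+drk^{1/2}/\varepsilon^{3/2})$ memory.

The core of their proof shows that the rows of the residual matrix are nearly orthogonal in a basis built by the algorithm. It bounds the row norms, bounds the inner products between rows, and then expands a quadratic form and sums its cross terms. The last step costs a factor of $\sqrt\ell$.

### 1.2. Our Contribution: A Proof without Cross Terms

The algorithm updates its basis and then projects $x_t$. We analyze the residual of $x_t$ taken just *before* the update. With exact covariances, the rows of this earlier residual matrix are exactly orthogonal in the algorithm's basis. The difference between the two residual matrices has exactly orthogonal columns. The norms of both can thus be read off, and the triangle inequality finishes the proof.

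This argument is Lemma 2. It replaces Observations 3 and 4 and Lemmas 5 and 6 of Karnin and Liberty (2015), and it makes the error bound independent of the bound on $\ell$. The resulting Theorem 3 contains their main theorem and improves it as follows.

| | Karnin and Liberty (2015) | Theorem 3 |
|---|---|---|
| Assumption | $\mathrm{poly}(k,1/\varepsilon)\,\mu^2=o(\sigma_1^2)$ | $\mu^2=o(\sigma_1^2)$ |
| Target dimension | $2k/\varepsilon$ | $k/\varepsilon$ |
| Memory with sketching | $O(dk/\varepsilon+drk^{1/2}/\varepsilon^{3/2})$ | $O(dk/\varepsilon+dr/\varepsilon)$ |

The closest earlier idea is due to Boutsidis et al. (2015). Their algorithm maintains the covariance of its residuals and deletes one spectral term from it whenever the basis grows. Their analysis adds the deleted terms back, and we borrow this bookkeeping. Algorithm 1 sketches the input instead, and its residuals do not satisfy such an identity. Our observation is that the earlier residuals do, and that passing between the two costs only $\mu$.

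The proof of the main theorem is complete at the end of Section 2. Sections 3 and 4 show that the same identity also covers arbitrary sketches and the adaptive algorithm.

### 1.3. Covariance Sketches

A covariance sketch maintains a matrix $B_t$, starting from $B_0=0$. Its error is $E_t=X_{1:t}X_{1:t}^T-B_tB_t^T$, and its loss in step $t$ is $L_t=E_t-E_{t-1}$. In other words,

$$B_tB_t^T=B_{t-1}B_{t-1}^T+x_tx_t^T-L_t. \tag{1}$$

The sketch has *precision* $\rho$ if $\|E_t\|\le\rho$ for all $t$. We call it *$\rho$-shrinking* if it has the stronger property that all $L_t\succeq0$ and $\sum_t\|L_t\|\le\rho$. Storing the exact covariance is $0$-shrinking and takes $O(d^2)$ memory.

The other sketch we need is Frequent Directions (Liberty, 2013), in the form given by Liberty (2022). For a size parameter $s$, it diagonalizes $B_{t-1}B_{t-1}^T+x_tx_t^T$ and replaces each eigenvalue $\lambda$ by $\max\{\lambda-\delta_t,0\}$. Here $\delta_t$ is the $s$-th largest eigenvalue, or zero if $s>d$. The rank stays below $s$, so the memory is $O(ds)$. By construction $L_t\succeq0$ and $s\|L_t\|=s\delta_t\le\operatorname{tr}L_t$. These traces sum to $\operatorname{tr}E_n\le\|X\|_F^2$, so the sketch is $(\|X\|_F^2/s)$-shrinking.

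## 2. Fixed Error: A Telescoping Proof

The following is Algorithm 2 of Karnin and Liberty (2015). Throughout, $P$ abbreviates the projection $I-UU^T$ for the current $U$.

> **Algorithm 1** (fixed error)
>
> **input:** $X$, a threshold $\Delta>0$, a covariance sketch $B$
> $U\leftarrow$ a matrix with no columns
> **for** $t=1,\dots,n$ **do**
> &emsp; update $B$ with $x_t$
> &emsp; **while** $\|PB\|^2\ge\Delta$: append a top left singular vector of $PB$ to $U$
> &emsp; output $y_t=U^Tx_t$

A subscript $t$ on $U$, $P$ or $B$ denotes its value at the end of step $t$, and $P_0=I$. Let $u_1,\dots,u_\ell$ be the appended vectors. When $u_i$ is chosen, it is a unit eigenvector of $PBB^TP$ with an eigenvalue $\lambda_i>0$, so it lies in the range of $P$. Hence the $u_i$ are orthonormal, and $\lambda_i=\|B^Tu_i\|^2$ at that moment.

The outputs, padded with zeros to length $\ell$, form $Y$. The residual $R=X-U_nY$ then has columns $P_tx_t$. Since $X-(XY^+)Y=R(I-Y^+Y)$ and $I-Y^+Y$ is an orthogonal projection,

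$$\|X-(XY^+)Y\|\le\|R\|. \tag{2}$$

We first record the counting argument that bounds $\ell$. It is a form of Lemma 1 of Karnin and Liberty (2015).

**Lemma 1** *If $p\ge1$ orthonormal vectors $u$ all satisfy $\|X^Tu\|^2\ge\theta$, then for every $k$,*

$$\theta\le\sigma_{k+1}^2+\frac kp\,(\sigma_1^2-\sigma_{k+1}^2).$$

**Proof** Let $\Pi$ project on the top $\min\{k,d\}$ left singular vectors of $X$. Since $\operatorname{tr}\Pi\le k$, one of the $p$ vectors has $u^T\Pi u\le k/p$. Evaluate $XX^T\preceq\sigma_{k+1}^2I+(\sigma_1^2-\sigma_{k+1}^2)\Pi$ at this vector. ∎

The next lemma is the heart of the proof. It holds for every sketch, and it does not depend on the rule that decides when to append a vector.

**Lemma 2** *Let $\Lambda=\max_t\|P_{t-1}B_t\|^2$ and $F=\sum_tP_{t-1}L_tP_{t-1}$. Then*

$$\|R\|\le\sqrt{\Lambda+\|F\|}+\mu.$$

**Proof** Let $Z$ have columns $z_t=P_{t-1}x_t$. Follow the matrix $C=PBB^TP$ through the run. It starts at zero and changes in two ways.

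- The sketch update in step $t$ adds $z_tz_t^T-P_{t-1}L_tP_{t-1}$ to $C$, by (1).
- Appending the eigenvector $u_i$ turns $C$ into $(I-u_iu_i^T)C(I-u_iu_i^T)=C-\lambda_iu_iu_i^T$.

After a change of the first kind $\|C\|\le\Lambda$, and a change of the second kind cannot increase $\|C\|$. So every $\lambda_i\le\Lambda$, and the final value of $C$ satisfies $C_n\preceq\Lambda P_n$. Adding up all the changes gives

$$ZZ^T=C_n+\sum_{i=1}^{\ell}\lambda_iu_iu_i^T+F\ \preceq\ \Lambda P_n+\Lambda(I-P_n)+F=\Lambda I+F. \tag{3}$$

Column $t$ of $Z-R$ is $(P_{t-1}-P_t)x_t$, the projection of $x_t$ on the span of the vectors appended in step $t$. These columns are pairwise orthogonal and have length at most $\mu$. Thus $\|Z-R\|\le\mu$, and the triangle inequality gives the claim. ∎

The main theorem now follows. We take $k\ge1$ and $\varepsilon\le1$, since otherwise $\Delta>\sigma_1^2$ and the empty output already has squared error below $\Delta$.

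**Theorem 3** *Let $\Delta=\sigma_{k+1}^2+\varepsilon\sigma_1^2$ with $k\ge1$ and $0<\varepsilon\le1$. With any $\rho$-shrinking sketch, Algorithm 1 produces an isometry $U_n$ and an output $Y$ such that*

$$\ell\le k/\varepsilon\qquad\text{and}\qquad\|X-(XY^+)Y\|\le\|X-U_nY\|\le\sqrt{\Delta+\rho}+2\mu. \tag{4}$$

*In particular, if $\mu^2=o(\sigma_1^2)$, the following hold.*

1. *With the exact covariance, the memory is $O(d^2)$ and $\|X-U_nY\|^2\le\Delta+o(\sigma_1^2)$.*
2. *With Frequent Directions of size $\lceil r/\varepsilon\rceil$, the memory is $O(dk/\varepsilon+dr/\varepsilon)$ and $\|X-U_nY\|^2\le\Delta+\varepsilon\sigma_1^2+o(\sigma_1^2)$.*

**Proof** A shrinking sketch has $B_tB_t^T\preceq XX^T$, so $\|X^Tu_i\|^2\ge\lambda_i\ge\Delta$ for every $i$. Lemma 1 gives $\ell\le k/\varepsilon$.

By (1), the fact that $L_t\succeq0$, and the exit condition of the loop,

$$\|P_{t-1}B_t\|^2\le\|P_{t-1}B_{t-1}\|^2+\|x_t\|^2\le\Delta+\mu^2.$$

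Also $\|F\|\le\sum_t\|L_t\|\le\rho$. Lemma 2 gives $\|R\|\le\sqrt{\Delta+\mu^2+\rho}+\mu$, which together with (2) implies (4).

By Section 1.3, the two sketches are $\rho$-shrinking with $\rho=0$ and $\rho=\varepsilon\sigma_1^2$ respectively. In both cases $\Delta+\rho\le3\sigma_1^2$, so squaring (4) gives

$$\|R\|^2\le\Delta+\rho+11\mu\sigma_1=\Delta+\rho+o(\sigma_1^2).$$

The memory is that of the sketch plus $O(d\ell)$ for $U$. ∎

## 3. Fixed Error: Arbitrary Sketches

The main theorem allows a choice of sketch, but the analysis of Karnin and Liberty (2015) also applies when only the precision is known. Identity (3) covers this case too. A factor of $\sqrt\ell$ now enters through the Cauchy–Schwarz inequality, as in their Lemma 6.

**Lemma 4** *For any sketch of precision $\rho$,*

$$\|F\|\le(1+2\sqrt\ell)\rho\qquad\text{and}\qquad\|R\|^2\le\Lambda+\rho+2\sqrt\ell\,(\rho+\mu^2).$$

**Proof** Let $v$ be a unit vector and $v_t=P_tv$. Since $L_t=E_t-E_{t-1}$ and $E_0=0$, summation by parts gives

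$$v^TFv=v_n^TE_nv_n+\sum_{t=1}^n(v_{t-1}-v_t)^TE_t(v_{t-1}+v_t).$$

The differences $v_{t-1}-v_t$ are projections of $v$ on mutually orthogonal subspaces, and at most $\ell$ of them are nonzero. Their lengths therefore sum to at most $\sqrt\ell$, which proves the first claim.

The matrix $D=Z-R$ has norm at most $\mu$ and at most $\ell$ nonzero columns. The corresponding columns of $R$ form a matrix of norm at most $\sqrt\ell\mu$, so $\|RD^T\|\le\sqrt\ell\mu^2$. The second claim follows from $RR^T\preceq ZZ^T-RD^T-DR^T$ and (3). ∎

For example, run Algorithm 1 with $\Delta$ as in Theorem 3 and any sketch of precision $\rho\le\varepsilon\sigma_1^2/(3+2\sqrt{2k/\varepsilon})$. Then $\|X^Tu_i\|^2\ge\Delta-\rho$, and Lemma 1 gives $\ell\le2k/\varepsilon$. Since $\|L_t\|\le2\rho$, we have $\Lambda\le\Delta+\mu^2+2\rho$, and so $\Lambda+\|F\|\le\Delta+\mu^2+\varepsilon\sigma_1^2$. Lemma 2 again yields $\|R\|^2\le\Delta+\varepsilon\sigma_1^2+11\mu\sigma_1$.

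## 4. Adaptive Error: The Same Identity

Algorithm 3 of Karnin and Liberty (2015), restated below, receives $k$ and $\varepsilon$ and searches for the threshold. It inspects the sketch only occasionally. Lemmas 2 and 4 apply to it unchanged, because they do not depend on when vectors are appended. It remains to bound $\Lambda$, the final threshold, and the number of inspections. For these three steps we follow their Lemmas 8–10 and claim no new idea.

> **Algorithm 2** (adaptive error)
>
> **input:** $X$, $k\ge1$, $0<\varepsilon\le1/2$, a sketch $B$ of precision $\rho$
> $U\leftarrow$ a matrix with no columns; $\ p\leftarrow\lceil k/\varepsilon\rceil$; $\ \Delta\leftarrow\Delta_0=2\sqrt p\,\|x_1\|^2$; $\ \omega\leftarrow0$
> **for** $t=1,\dots,n$ **do**
> &emsp; update $B$ with $x_t$, and set $\omega\leftarrow\omega+\|Px_t\|^2$
> &emsp; **if** $\omega>\varepsilon(\Delta+\rho)$ **then** (call this step a *test*)
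> &emsp;&emsp; **while** $\|PB\|^2\ge(1-\varepsilon)\Delta$ **do**
> &emsp;&emsp;&emsp; append a top left singular vector of $PB$ to $U$
> &emsp;&emsp;&emsp; if $p$ divides the number of columns of $U$, set $\Delta\leftarrow(1+\varepsilon)\Delta$
> &emsp;&emsp; $\omega\leftarrow0$
> &emsp; output $y_t=U^Tx_t$

As in their analysis, we assume $x_1\ne0$ and $\|X\|_F^2/\Delta_0\le n^{O(1)}$, with $n\ge2$. We also take $\rho\le\|X\|_F^2$, a precision that even the zero sketch attains. Let $\Delta_n$ be the final threshold.

**Lemma 5** $\ \Lambda\le\Delta_n+\mu^2+3\rho$.

**Proof** Fix $t$, and let $a<t$ be the last test before step $t$, or $a=0$ if there is none. Then $P_{t-1}=P_a$ and $\|P_aB_a\|^2\le(1-\varepsilon)\Delta_n$. No test occurs strictly between $a$ and $t$, so $\sum_{a<j<t}\|P_ax_j\|^2\le\varepsilon(\Delta_n+\rho)$. Since $B_tB_t^T=B_aB_a^T+\sum_{a<j\le t}x_jx_j^T+E_a-E_t$, we get

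$$\|P_aB_t\|^2\le(1-\varepsilon)\Delta_n+\varepsilon(\Delta_n+\rho)+\mu^2+2\rho.\qquad∎$$

**Lemma 6** $\ \Delta_n\le\max\{\Delta_0,\ \sigma_{k+1}^2+4\varepsilon\sigma_1^2+3\rho\}$.

**Proof** Suppose the threshold is raised from a value $\Delta$. Then $p$ vectors were appended at that value, and each has $\|X^Tu\|^2\ge(1-\varepsilon)\Delta-\rho$. Lemma 1 with $k/p\le\varepsilon$ gives

$$(1-\varepsilon)\Delta\le(1-\varepsilon)\sigma_{k+1}^2+\varepsilon\sigma_1^2+\rho.$$

Multiply by $(1+\varepsilon)/(1-\varepsilon)$, which is at most $3$. The new threshold is then at most $(1+\varepsilon)\sigma_{k+1}^2+3\varepsilon\sigma_1^2+3\rho$, and the claim follows. ∎

**Lemma 7** *There are at most $(\ell+1)(1+d/\varepsilon)$ tests.*

**Proof** At most $\ell$ tests append a vector. Consider $j$ consecutive tests that append nothing, the last of them in step $t$. Both $P$ and $\Delta$ stay fixed while $\omega$ accumulates for these tests, so

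$$j\,\varepsilon(\Delta+\rho)\le\|PX_{1:t}\|_F^2\le d\,(\|PB_t\|^2+\rho)\le d\,(\Delta+\rho).$$

Hence $j\le d/\varepsilon$. There are at most $\ell+1$ maximal runs of such tests. ∎

**Theorem 8** *Let $N=k\log(n)/\varepsilon^2$, and suppose the sketch takes total time $T_{\rm sketch}$ and space $S_{\rm sketch}$. Under the assumptions above, Algorithm 2 has the following properties.*

1. *Its target dimension is $\ell=O(N)$.*
2. *It takes time $T_{\rm sketch}+O(N\cdot\mathrm{nnz}(X))$, plus $O(kd\log(n)/\varepsilon^3)$ computations of a top singular value and vector of $PB$. Here $\mathrm{nnz}$ counts nonzero entries.*
3. *It stores $S_{\rm sketch}+O(dN)$ numbers.*
4. *Its error satisfies*

$$\|X-(XY^+)Y\|^2\le\|X-U_nY\|^2\le\sigma_{k+1}^2+4\varepsilon\sigma_1^2+O\big(\sqrt N\,(\rho+\mu^2)\big).$$

**Proof** The threshold is raised $\lfloor\ell/p\rfloor$ times, and Lemma 6 gives $\Delta_n\le\max\{\Delta_0,6\|X\|_F^2\}$. Hence $\ell\le p\,(1+\log_{1+\varepsilon}(\Delta_n/\Delta_0))=O(N)$, which proves items 1 and 3.

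Computing $U^Tx_t$ and $\|Px_t\|^2=\|x_t\|^2-\|U^Tx_t\|^2$ takes time $O(N\cdot\mathrm{nnz}(x_t))$. The loop condition is evaluated once per test and once more per appended vector, so Lemma 7 gives item 2.

Item 4 follows from (2) and Lemmas 4, 5 and 6, because $\Delta_0\le2\sqrt p\,\mu^2$ and both $p$ and $\ell$ are $O(N)$. ∎

This recovers Theorem 11 of Karnin and Liberty (2015), with the constant $4$ in place of $5$. They list $O(kd\log(n)/\varepsilon^3)$ as a term of the running time. That term is the count of tests from their Lemma 10, and item 2 makes its unit explicit. As in their statement, the error is $\sigma_{k+1}^2+O(\varepsilon\sigma_1^2)$ once $\sqrt N(\rho+\mu^2)=O(\varepsilon\sigma_1^2)$.

## References

Aditya Bhaskara, Silvio Lattanzi, Sergei Vassilvitskii, and Morteza Zadimoghaddam. Residual based sampling for online low rank approximation. In *FOCS*, 2019.

Christos Boutsidis, Dan Garber, Zohar Karnin, and Edo Liberty. Online principal components analysis. In *SODA*, pages 887–901, 2015.

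Vladimir Braverman, Petros Drineas, Cameron Musco, Christopher Musco, Jalaj Upadhyay, David P. Woodruff, and Samson Zhou. Near optimal linear algebra in the online and sliding window models. In *FOCS*, 2020. arXiv:1805.03765.

Gon Buzaglo, Dan Garber, Elad Hazan, and Ohad Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

Zohar Karnin and Edo Liberty. Online PCA with spectral bounds. In *COLT*, PMLR 40, pages 1129–1140, 2015.

Edo Liberty. Simple and deterministic matrix sketching. In *KDD*, pages 581–588, 2013.

Edo Liberty. Even simpler deterministic matrix sketching. arXiv:2202.01780, 2022.

Manfred K. Warmuth and Dima Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 9:2287–2320, 2008.
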